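\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\so}{\mathfrak{so}}
\let\O\undefined
\DeclareMathOperator{\O}{O}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Flag}{Flag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Solvable flag geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We classify the $\O(n)$-invariant metrics on real flag manifolds by how far their geodesic equation can be solved. All geodesics have closed-form (Liouvillian) expressions if and only if the weights of the metric come from a tree. The geodesic flow is integrable, in the noncommutative sense and with rational first integrals, if and only if every four blocks either satisfy Manakov's cubic relation or form an explicit exceptional configuration governed by Nahm's equations. In all other cases it is not integrable even with real-analytic first integrals. The main step shows that a diagonal Euler equation on $\so(4)$ has no fourth rational integral outside the Manakov and product cases. As consequences, the isospectral model of $d$-step flags is non-integrable for every $d\ge3$, and the least number of symmetric matrices in an equivariant model with closed-form geodesics is $\lceil d/2\rceil$.
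\end{abstract}
\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
Fix integers $0=n_0<n_1<\dots<n_d<n_{d+1}=n$ and put $m_p=n_p-n_{p-1}$. A point of $\Flag(n_1,\dots,n_d;n)$ is a chain of subspaces of $\R^n$ with these dimensions. We record it by the projectors onto the successive orthogonal complements,
\[
\Pi_p=VE_pV^\tp,\qquad V\in\SO(n),\quad p=1,\dots,d+1,
\]
where $E_p$ is the coordinate projector onto the $p$th summand of $\R^{m_1}\oplus\dots\oplus\R^{m_{d+1}}$. We call the indices $p$ \emph{blocks}. An $\O(n)$-invariant Riemannian metric is given by \emph{weights} $\lambda_{pq}=\lambda_{qp}>0$, one for each pair of blocks. A curve with $\Omega=V^\tp\dot V$ has squared speed
\begin{equation}\label{eq:metric}
\sum_{p\ne q}\lambda_{pq}\lVert\Omega(p,q)\rVert_F^2,
\end{equation}
where $\Omega(p,q)\in\R^{m_p\times m_q}$ is the $(p,q)$ block of $\Omega$. Throughout, $c_{pq}\coloneqq1/\lambda_{pq}$.

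Optimization on a flag manifold starts from a matrix model, and the model fixes the weights. Lai, Lim and Ye \cite{LLY} studied two embeddings into products of Grassmannians. In one, a geodesic is given by a single matrix exponential, as in \cite{YWL}. In the other, it is a product of two. These models store $d+1$ and $d$ symmetric matrices, whereas the isospectral model \cite{LY} stores one. We determine all the invariant metrics whose geodesics can be written down, and all those whose geodesic flow is integrable.

A function of $t$ is \emph{Liouvillian} if it is built from $\C(t)$ by finitely many algebraic operations, exponentials and antiderivatives. We call \eqref{eq:metric} a \emph{tree metric} if the blocks are the leaves of a rooted tree and $\lambda_{pq}$ depends only on the lowest common ancestor of $p$ and $q$.

\begin{theorem}[closed-form geodesics]\label{thm:closed}
For an $\O(n)$-invariant metric on $\Flag(n_1,\dots,n_d;n)$, the following are equivalent.
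\begin{enumerate}[\upshape(i)]
\item Along every geodesic, the entries of $\Pi_1(t),\dots,\Pi_{d+1}(t)$ are Liouvillian.
\item No three blocks span three distinct weights, and no four blocks can be labelled so that $\lambda_{12}=\lambda_{23}=\lambda_{34}\ne\lambda_{13}=\lambda_{14}=\lambda_{24}$.
\item The metric is a tree metric.
\item Every geodesic is given by $V(t)=V(0)\exp(t\Lambda_1)\cdots\exp(t\Lambda_h)$ with $h\le d$ and $\Lambda_j\in\so(n)$.
\end{enumerate}
\end{theorem}

We call the geodesic flow \emph{integrable} if it has rational first integrals $F_1,\dots,F_r$ on the complexified cotangent bundle such that $\bigcap_i\ker dF_i$ is isotropic at a general point. This is noncommutative integrability in the sense of \cite{MF}, and it includes Liouville integrability by rational functions. For four blocks, labelled $1,2,3,4$, let
\begin{equation}\label{eq:Theta}
\Theta\coloneqq\det\begin{bmatrix}
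1&c_{23}+c_{14}&c_{23}c_{14}\\
1&c_{13}+c_{24}&c_{13}c_{24}\\
1&c_{12}+c_{34}&c_{12}c_{34}
\end{bmatrix}.
\end{equation}
They form a \emph{Manakov quadruple} if $\Theta=0$. They form a \emph{Nahm quadruple} if $c_{23}=c_{14}$, $c_{13}=c_{24}$, $c_{12}=c_{34}$ and these three values are distinct. A set $S$ of blocks is a \emph{module} if, for each $q\notin S$, the weight $\lambda_{pq}$ is the same for all $p\in S$. Our main result is the following.

\begin{theorem}[integrability]\label{thm:int}
The geodesic flow of an $\O(n)$-invariant metric on $\Flag(n_1,\dots,n_d;n)$ is integrable if and only if
\begin{equation}\label{eq:star}
\text{any four blocks form a Manakov quadruple, or a Nahm quadruple that is a module.}\tag{$*$}
\end{equation}
If \eqref{eq:star} fails, the flow is not integrable by real-analytic first integrals either.
\end{theorem}

Neither criterion depends on the block sizes. For complete flags, \eqref{eq:metric} is an arbitrary diagonal left-invariant metric on $\SO(n)$, so Theorem~\ref{thm:int} classifies the integrable ones. Its core is the case $n=4$, where the energy and two Casimir functions are always conserved.

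\begin{theorem}[the fourth integral]\label{thm:so4}
Let $c_{pq}=c_{qp}\in\C$. If the equation $\dot M=[M,\Omega]$, $\Omega_{pq}=c_{pq}M_{pq}$, on $\so(4,\C)$ has four independent rational first integrals, then $\Theta=0$ or $(c_{23},c_{13},c_{12})=(c_{14},c_{24},c_{34})$.
\end{theorem}

Section~\ref{sec:models} applies these results to matrix models. Every weighted version of the embeddings of \cite{LLY} is integrable. For $d\ge3$, the isospectral model and the model by nested projectors are non-integrable for all values of their parameters. An equivariant model by symmetric matrices with closed-form geodesics needs $\lceil d/2\rceil$ of them, and we give one that attains this number.

The contribution of this article lies mainly in the necessity statements. Products of exponentials attached to chains of subgroups are known \cite{DZ,Sou}. Manakov \cite{Man} found the integrable weights $c_{pq}=(\beta_p-\beta_q)/(\alpha_p-\alpha_q)$. Their flag versions are treated in \cite{DGJ,Myk}, and nested versions in \cite{Bog}. In the other direction, Adler and van Moerbeke \cite{AvM} and Haine \cite{Hai} showed that, for pairwise distinct weights, only Manakov's metrics are algebraically completely integrable. That hypothesis asks for much more than first integrals: the flow must linearize on abelian varieties. The mere existence of a fourth integral on $\so(4)$ is studied in \cite{Ves,PS}, and to our knowledge it had not been settled for all weights. Wang and Lim \cite{WL} recently showed that the endpoint problem for Stiefel geodesics has no Liouvillian solution. Theorem~\ref{thm:closed} concerns the initial value problem.

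\section{Preliminaries}
\subsection{the geodesic equation}
Let $\mathfrak m\subseteq\so(n)$ consist of the matrices with zero diagonal blocks. The group $\prod_p\O(m_p)$ acts on the summands $\R^{m_p\times m_q}$ of $\mathfrak m$ absolutely irreducibly and inequivalently, so every $\O(n)$-invariant metric has the form \eqref{eq:metric}. We write $c\circ M$ for the matrix with blocks $c_{pq}M(p,q)$, where $c_{pp}\coloneqq0$. Geodesics are given by the solutions of
\begin{equation}\label{eq:geo}
\dot V=V\Omega,\qquad\Omega=c\circ M,\qquad\dot M=[M,\Omega],\qquad M\in\mathfrak m.
\end{equation}
The last equation is Noether's law that $\mu=VMV^\tp$ is constant. The complexified cotangent bundle is the smooth irreducible affine variety $X$ of all tuples $(\Pi_1,\dots,\Pi_{d+1},\mu)$ obtained from $V\in\SO(n,\C)$ and $M\in\mathfrak m\otimes\C$.

If we pick one coordinate from each of $r$ different blocks, the skew-symmetric matrices supported on these coordinates form a copy of $\so(r)$ in $\mathfrak m$ that \eqref{eq:geo} preserves. For $r=4$ we put
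\[
x=(M_{23},M_{31},M_{12}),\quad y=(M_{14},M_{24},M_{34}),\quad a=(c_{23},c_{13},c_{12}),\quad b=(c_{14},c_{24},c_{34}).
\]
The equation for $M$ consists of the cyclic permutations of
\begin{equation}\label{eq:xy}
\dot x_1=(a_2-a_3)x_2x_3+(b_2-b_3)y_2y_3,\qquad
\dot y_1=(b_2-a_3)x_3y_2+(a_2-b_3)x_2y_3.
\end{equation}
With $x=u+v$, $y=u-v$, $s=a+b$, $\delta=a-b$, and $\circ$ denoting the entrywise product, it becomes
\begin{equation}\label{eq:uv}
\dot u=(s\circ u+\delta\circ v)\times u,\qquad\dot v=(s\circ v+\delta\circ u)\times v.
\end{equation}
On $y=0$ we find the \emph{Euler top} $\dot x=(a\circ x)\times x$, and on $v=0$ the Euler top with coefficients $s$. Exchanging $(x_i,a_i)$ with $(y_i,b_i)$ for two values of $i$ preserves both the system and $\Theta$. These exchanges turn $a$ into the triples of the other three triangles in $\{1,2,3,4\}$. Expanding \eqref{eq:Theta} gives
\begin{equation}\label{eq:Theta2}
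\Theta=(b_2-a_3)(b_3-a_1)(b_1-a_2)-(b_3-a_2)(b_1-a_3)(b_2-a_1).
\end{equation}
The condition $\Theta=0$ says that the three quadratics $(z-a_i)(z-b_i)$ are linearly dependent. It is therefore unchanged if we relabel the blocks, add a constant to all $c_{pq}$, or replace $c$ by $\lambda$.

\subsection{the closure of a solution}
Let $\partial$ be a regular vector field on a complex affine variety. The \emph{closure} $Z(x)$ of the solution through $x$ is the Zariski closure of its germ. It is irreducible and contains all analytic continuations of the solution. Its singular locus is a proper invariant subvariety, so every point of the solution is a smooth point of $Z(x)$.

Let $f_1,f_2,\dots$ be the monomials of degree at most $k$, and let $A_k=(\partial^jf_l)_{j\ge0,\,l}$. Then $\ker A_k(x)$ is the space of polynomials of degree at most $k$ that vanish on $Z(x)$, and $k\mapsto\operatorname{rank}A_k(x)$ is the Hilbert function of $Z(x)$.

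\begin{lemma}[semicontinuity]\label{lem:semi}
Let a polynomial vector field and an initial point depend holomorphically on $\varepsilon$ in a disc about $0$. If the closure has dimension at most $r$ for $\varepsilon\ne0$, then the same holds for $\varepsilon=0$.
\end{lemma}
\begin{proof}
For all but countably many $\varepsilon$, every $A_k$ has rank at least its rank at $\varepsilon=0$.
\end{proof}

A subvariety is \emph{isotropic} if the symplectic form vanishes on its smooth locus. Every subvariety of an isotropic subvariety is isotropic \cite[Proposition~1.3.30]{CG}. Below, \emph{very general} means outside a countable union of proper subvarieties. The relation between closures and first integrals used in the next proof is known; see \cite{Bon}.

\begin{lemma}[integrability criterion]\label{lem:crit}
The geodesic flow is integrable if and only if $Z(x)$ is isotropic for every $x\in X$.
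\end{lemma}
\begin{proof}
Suppose that all closures are isotropic. The kernel of $A_k$ over $\C(X)$ is stable under $\partial$, as we see by applying $\partial$ to the relations $\sum_lr_l\,\partial^jf_l=0$. The derivative of a vector in its reduced echelon basis vanishes at all pivot positions, hence is zero. So the entries of this basis are first integrals. Let $F_1,\dots,F_r$ be a transcendence basis of the field of rational first integrals. At a very general $x$, for every $k$, the echelon basis specializes to a basis of $\ker A_k(x)$ and the differentials of its entries lie in the span of the $dF_i$. Differentiating $\sum_lr_lf_l=0$ along a vector $\eta\in\bigcap_i\ker dF_i$ gives $\sum_lr_l(x)\,df_l(\eta)=0$, so $\eta$ is tangent to $Z(x)$. Thus $\bigcap_i\ker dF_i$ is isotropic at very general points, and hence wherever the $dF_i$ are defined and independent.

Conversely, suppose that the flow is integrable. Then $Z(x)$ is isotropic for $x$ in a nonempty Zariski open set $U$, since the first integrals are constant on it. Given any $x_0$, choose a smooth affine curve $C$ and a morphism $\varepsilon\mapsto x(\varepsilon)$ that sends a point $0\in C$ to $x_0$ and all other points into $U$. Let $\mathcal Z\subseteq C\times X$ be the Zariski closure of the germ at $\varepsilon=0$ of the family of solutions through $x(\varepsilon)$. The kernel of $A_k(x(\varepsilon))$ over $\C(C)$ gives functions vanishing on $\mathcal Z$. Hence a very general fiber of $\mathcal Z$ lies in $Z(x(\varepsilon))$ and is isotropic. If $\sigma$ is the symplectic form and $\varepsilon$ also denotes a local parameter at $0$, this gives $\sigma\wedge d\varepsilon=0$ on $\mathcal Z$.

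On the normalization of $\mathcal Z$, near a general point of any component of the special fiber, we have $\varepsilon=\zeta^e$ for an analytic coordinate $\zeta$. So $\sigma\wedge d\zeta=0$, and the special fiber is isotropic. It contains $Z(x_0)$.
\end{proof}

We restate the criterion in terms of $V$ and $M$. By homogeneity we may take $V(0)=I$, so that $M=V^\tp\mu V$ with $\mu=M(0)$. The adjoint orbit of $\mu$ carries the Kirillov form
\[
\sigma_M([\eta_1,M],[\eta_2,M])=\tr(\eta_1[\eta_2,M]).
\]
Let $\theta_\mu=\tr(\mu\,dV\,V^{-1})$ on $\SO(n,\C)$. The closure of $V(t)$ maps dominantly to the closure of $M(t)$ and to the closure of the solution in $X$. The two symplectic forms pull back to nonzero constant multiples of $d\theta_\mu$. So the three forms vanish on the three closures simultaneously, and in this case we call the solution \emph{isotropic}. If an isotropic solution lies in one of the copies of $\so(r,\C)$ above, then
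\begin{equation}\label{eq:half}
\dim(\text{closure of }M(t))\le\tfrac12\dim(\SO(r,\C)\text{-orbit of }\mu).
\end{equation}

\begin{lemma}[analytic integrals]\label{lem:analytic}
Suppose that real-analytic first integrals on the real cotangent bundle have an isotropic common kernel of differentials on an open dense set. Then the flow is integrable.
\end{lemma}
\begin{proof}
Expand each integral near the zero section into homogeneous polynomials in the momenta. Every term is a first integral, because the Hamiltonian is homogeneous. The first integrals of a fixed degree (Killing tensors) form a finite-dimensional $\SO(n)$-invariant space. Their coefficients are therefore polynomials in $V$, and they extend to regular functions on $X$. Near the zero section, their differentials span those of the given integrals. Finitely many of them suffice at a general point, and open subsets of the real locus are Zariski dense in $X$.
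\end{proof}

\subsection{linear systems with elliptic coefficients}
Let $\Gamma\subseteq\C$ be a lattice with a positively oriented basis $\omega_1,\omega_2$. Put $\omega_3=\omega_1+\omega_2$ and $e_i=\wp(\omega_i/2)$. The functions $\varphi_i=\sqrt{\wp-e_i}$ are odd and meromorphic, with poles only on $\Gamma$, and they satisfy
\[
\varphi_i=t^{-1}-\tfrac12e_it+O(t^3),\qquad\dot\varphi_1=-\varphi_2\varphi_3\ \text{ (cyclically)},\qquad\varphi_i(t+\omega)=\chi_i(\omega)\varphi_i(t),
\]
where $\chi_1,\chi_2,\chi_3$ are the nontrivial characters of $\Gamma/2\Gamma$. Let $\Delta(a)=(a_1-a_2)(a_2-a_3)(a_3-a_1)$. If $\Delta(a)\ne0$, choose $\xi=\xi(a)\in\C^3$ with
\begin{equation}\label{eq:xi}
\xi_1^2=\frac{a_2-a_3}{\Delta(a)}\ \text{ (cyclically)},\qquad\xi_1\xi_2\xi_3=-\frac1{\Delta(a)}.
\end{equation}
Then $(a_2-a_3)\xi_2\xi_3=-\xi_1$, so $x=\xi\circ\varphi$ solves the Euler top for every lattice.

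Linearizing along these solutions will give systems of the form
\begin{equation}\label{eq:lin}
\dot y=(\varphi_1K_1+\varphi_2K_2+\varphi_3K_3)y,\qquad D_\omega K_iD_\omega=\chi_i(\omega)K_i.
\end{equation}
Here the $K_i$ are constant, and $\omega\mapsto D_\omega$ is a homomorphism into the diagonal sign matrices. In dimension three it will always be $D_\omega=\diag(\chi_1(\omega),\chi_2(\omega),\chi_3(\omega))$. Let $K=K_1+K_2+K_3$ be the residue at $0$, and let $\mathcal E$ be the space of solutions at a base point near $0$. Analytic continuation followed by $y(t)\mapsto D_\omega y(t+\omega)$ defines the monodromy on $\mathcal E$ of the punctured torus $(\C\setminus\Gamma)/\Gamma$. The monodromy group has two generators whose commutator is the local monodromy $N$ around $0$. We write $G$ for its Zariski closure. Part (i) of the next lemma is a form of Ziglin's method \cite{Zig}.

\begin{lemma}[monodromy]\label{lem:mono}
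For the system \eqref{eq:lin} we have the following.
\begin{enumerate}[\upshape(i)]
\item If the closure of $(\varphi(t),y(t))$ has dimension at most $r+1$ for every solution $y$, then all orbits of $G$ have dimension at most $r$.
\item $N$ has the same eigenvalues as $\exp(2\pi\mathrm iK)$. If no two eigenvalues of $K$ differ by a nonzero even integer, then there is a fundamental matrix $Y(t)t^K$ with $Y$ holomorphic and even and $Y(0)=I$.
\item A solution that is holomorphic at $0$ and spans a $G$-invariant line does not vanish at $0$. If it is even, it is constant.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the union of four sign changes of the closure contains $\{\varphi(t)\}\times(Gy)(t)$ for all $t$ near the base point, and $\varphi$ is not constant. Part (ii) is the standard local theory of regular singular points, applied in the variable $t^2$. In (iii), the solution is holomorphic at every lattice point, hence entire, and each component $f$ is multiplied by a constant under translation by a period. If $f\ne0$, then $\dot f/f$ is elliptic with nonnegative residues, hence constant. So $f$ is an exponential.
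\end{proof}

\section{Flag manifolds with closed-form geodesics}
\subsection{splitting along modules}
Suppose that the blocks are partitioned into modules $S$. Write $c=c'+c''$, where $c'$ keeps the entries between different modules and $c''$ those within a module. Let $\mu_S$ be the principal submatrix of $\mu$ on $S$, padded with zeros.

\begin{lemma}[splitting]\label{lem:split}
The solution of \eqref{eq:geo} with $V(0)=I$, $M(0)=\mu$ is $V=V'\prod_Sg_S$. Here $V'$ is the solution for $c'$ and $\mu$, and $g_S$ is the solution for $c''$ and $\mu_S$. If $V'$ and all $g_S$ are isotropic, so is $V$.
\end{lemma}
\begin{proof}
Let $M'=V'^\tp\mu V'$ and $g=\prod_Sg_S$. Since $c'$ is symmetric and constant between any two modules, the principal submatrices of $[M',c'\circ M']$ on the modules vanish. So $M'_S=\mu_S$ for all $t$. Conjugation by $g$ commutes with $c'\circ{}$, and therefore
\[
V^\tp\dot V=g^\tp(c'\circ M')g+c''\circ\Bigl(g^\tp\sum\nolimits_S\mu_S\,g\Bigr)=c\circ(g^\tp M'g)=c\circ(V^\tp\mu V).
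\]
The identities $M'_S=\mu_S$ persist on the closure of $V'$. Hence, on the product of the closures, multiplication pulls $\theta_\mu$ back to $\theta_\mu(V')+\sum_S\theta_{\mu_S}(g_S)$. The image of this product has isotropic closure in $X$, and this closure contains the solution.
\end{proof}

Consider a tree metric, and assume that every internal vertex has at least two children. For an internal vertex $\nu$, let $c_\nu$ be the common value of $c_{pq}$ at $\nu$, and let $M_\nu$ be the principal submatrix of $M(0)$ on the leaves below $\nu$. Let $\nu^+$ be the parent of $\nu$, with $c_{\nu^+}\coloneqq0$ at the root.

\begin{proposition}[geodesics]\label{prop:geo}
If the tree has height $h$, the geodesics are given by
\[
V(t)=V(0)\exp(t\Lambda_1)\cdots\exp(t\Lambda_h),\qquad\Lambda_j=\sum_{\operatorname{depth}\nu=j-1}(c_\nu-c_{\nu^+})M_\nu.
\]
\end{proposition}
\begin{proof}
The children of the root give a partition into modules on which $c'$ has a single off-diagonal value $\gamma$. Differentiation shows that $V'=\exp(t\gamma\mu)\exp(-t\gamma\sum_S\mu_S)$. Now apply Lemma~\ref{lem:split} and induction, noting that $\mu_S=0$ at a leaf.
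\end{proof}

For example, the classical embedding in \cite{LLY} has, up to scale, $\lambda_{pq}=2$ for $p,q\le d$ and $\lambda_{p,d+1}=1$. Its tree has height two when $d\ge2$, and we recover the two exponentials found there.

\subsection{proof of Theorem~\ref{thm:closed}}
Proposition~\ref{prop:geo} gives (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) is clear.

For (i)$\Rightarrow$(ii), three blocks with distinct weights carry an Euler top with distinct coefficients. So does the forbidden quadruple, on the subspace $v=0$ of \eqref{eq:uv}, because there $s=(c_{12}+c_{13},2c_{13},2c_{12})$. Along such a top, $x_2^2$ and $x_3^2$ are nonconstant affine functions of $f=x_1^2$. Hence $\dot f^2$ is a cubic in $f$, with distinct roots for general real initial data. Then $f$ is a nonconstant elliptic function, and these are not Liouvillian \cite{Ros}. But $\tr(\Pi_3\dot\Pi_2^2)=\lVert\Omega(2,3)\rVert_F^2=c_{23}^2f$, contradicting (i).

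The implication (ii)$\Rightarrow$(iii) is the theorem on symbolic ultrametrics \cite{BD}, whose short proof we recall. By induction it suffices to split the blocks into two nonempty sets with all cross weights equal. This is trivial for two blocks. Otherwise remove a block $0$, and split the rest with cross weight $\gamma$. The graph of pairs of weight $\ne\gamma$ on the rest has components $B_1,\dots,B_r$ with $r\ge2$. If all weights from $0$ to some $B_i$ equal $\gamma$, split off $B_i$. If not, the condition on triples forces all weights $\lambda_{0p}\ne\gamma$ to have one value $\gamma'$. If every $\lambda_{0p}$ equals $\gamma'$, split off $0$. In the remaining case some component contains $p,q$ with $\lambda_{0p}=\gamma'$, $\lambda_{0q}=\gamma$ and $\lambda_{pq}\ne\gamma$, so that $\lambda_{pq}=\gamma'$. Another component contains $p'$ with $\lambda_{0p'}=\gamma'$. Then $p',0,p,q$ is a forbidden quadruple. \qed

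\section{Flag manifolds with integrable geodesic flows}
In this section we prove that \eqref{eq:star} implies integrability.

\subsection{slopes}
Manakov's $c_{pq}$ are the slopes of the lines joining points $(\alpha_p,\beta_p)$ in the plane. When there is no Nahm quadruple, the next lemma amounts to Enkosky's result \cite{Enk} that the cubics $\Theta$ cut out Martin's slope variety \cite{Mar}. We give a direct proof.

\begin{lemma}[slopes]\label{lem:slope}
Suppose that there are at least two blocks, that \eqref{eq:star} holds, and that the set of all blocks is not a Nahm quadruple. Then there are numbers $\alpha_p$, not all equal, and $\beta_p$ such that $c_{pq}(\alpha_p-\alpha_q)=\beta_p-\beta_q$ for all $p\ne q$.
\end{lemma}
\begin{proof}
Suppose that $S$ is a Nahm quadruple. It has $\Theta=2\Delta(a)\ne0$, so it is a module. Delete three of its members. The remaining blocks do not form a Nahm quadruple: a deleted block would have three distinct weights to it, so it would not be a module. By induction we obtain $\alpha,\beta$ on the remaining blocks, and we extend them to be constant on $S$.

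We may thus assume that all quadruples are Manakov. Fix a block $0$, and set $\alpha_0=\beta_0=0$, $\beta_p=c_{0p}\alpha_p$ and $w_{pq}=c_{pq}-c_{0p}$. We need a nonzero solution of
\begin{equation}\label{eq:balance}
w_{pq}\alpha_p=w_{qp}\alpha_q,\qquad p,q\ne0.
\end{equation}
We claim that the product of $w$ around any cycle of distinct blocks $\ne0$ is the same in both directions. For triangles this is \eqref{eq:Theta2}. Take a shortest counterexample, and let $p,q$ be nonconsecutive on it. The claim for the two shorter cycles through the chord $pq$ is a linear system in $(w_{pq},w_{qp})$. Its determinant is, up to sign, the difference of the two products. So $w_{pq}=w_{qp}=0$, that is, $c_{0p}=c_{0q}=c_{pq}$.

If the cycle has length at least five, it follows that all its $c_{0p}$ agree. Then $w$ is symmetric on it, a contradiction. If the cycle is $1,2,3,4$, the two products are $f(c_{13})g(c_{24})$ and $f(c_{24})g(c_{13})$, where $f=(z-c_{12})(z-c_{34})$ and $g=(z-c_{23})(z-c_{14})$. They agree, because $\Theta=0$ gives a nontrivial combination of $f$ and $g$ that vanishes at $c_{13}$ and $c_{24}$. This proves the claim.

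We finish as in Kolmogorov's criterion for reversibility. Draw an arc $p\to q$ when $w_{pq}\ne0$, and take a strongly connected component with no outgoing arc. By the claim, all arcs inside it are reversible, and the ratios $w_{pq}/w_{qp}$ have product one around every cycle. So \eqref{eq:balance} has a nonzero solution on this component, which we extend by zero.
\end{proof}

\subsection{Lax pairs}
The Lax pairs below are those of Manakov \cite{Man} and of Nahm's equations \cite{Hit}. We use them to prove isotropy directly, without counting integrals.

\begin{lemma}[spectral parameter]\label{lem:lax}
Let $L(z;M)$ be an $n\times n$ matrix that is affine in $M$ and regular in $z$ on a smooth variety. Suppose that, along a solution $M(t)$ and near each $z_0$, we have $\dot L=[L,B]$ with $B$ holomorphic in $(t,z)$. Let $\delta_1M,\delta_2M$ be tangent to the closure of the solution at $M(t_0)$, and let $\delta_iL$ be the induced variations of $L$. Then near each $z_0$ there are regular matrices $\eta_i(z)$ with $\delta_iL=[\eta_i,L]$, and
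\[
\psi(z)\coloneqq\tr(\eta_1\,\delta_2L)
\]
is a well-defined regular function of $z$.
\end{lemma}
\begin{proof}
Let $R$ be the local ring at $z_0$ and $\mathfrak n$ its maximal ideal. For each $j$, the jets $L(\,\cdot\,;M(t))\bmod\mathfrak n^j$ lie in one orbit of the algebraic group $\GL_n(R/\mathfrak n^j)$. An orbit is open in its closure, so a neighborhood of $M(t_0)$ in the closure of the solution maps into this orbit. Hence $\delta_iL\in[R^{n\times n},L]+\mathfrak n^jR^{n\times n}$ for all $j$. Krull's intersection theorem gives $\eta_i$. Changing $\eta_1$ by a matrix that commutes with $L$ does not change $\tr(\eta_1[\eta_2,L])$.
\end{proof}

At a parameter where $L=M$, the value of $\psi$ is $\sigma_M(\delta_1M,\delta_2M)$. The points of a solution are dense in its closure, so the solution is isotropic if $\psi$ always vanishes.

\begin{proposition}[sufficiency]\label{prop:suff}
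If \eqref{eq:star} holds, then every complex solution of \eqref{eq:geo} is isotropic.
\end{proposition}
\begin{proof}
First suppose that the blocks form a Nahm quadruple. Write $M=M_1+M_2+M_3$, where $M_i$ consists of the blocks with $c_{pq}=a_i$. The equation becomes $\dot M_1=\gamma_1[M_2,M_3]$ with $\gamma_1=a_3-a_2$, cyclically. Put $L=\sum_iz_iM_i$ for $z\ne0$ on the cone $\sum_i\gamma_iz_i^2=0$, which contains $(1,1,1)$. Then $\dot L=[L,\sum_iz_i'M_i]$ whenever $z\times z'=\gamma\circ z$. Locally we may take $z'=(\gamma\circ z)\times e/(e\cdot z)$ for a constant vector $e$.

The function $\psi$ is regular and homogeneous of degree one on the punctured cone. The cone is normal, so $\psi$ is a linear form. Conjugation by block sign matrices changes the signs of any two $M_i$. Hence $\psi$ is invariant under changing the signs of any two $z_i$, and $\psi=0$.

In all other cases we use induction on the number of blocks, the case of one block being trivial. Take $\alpha,\beta$ from Lemma~\ref{lem:slope}. The level sets of $\alpha$ are proper modules, and each satisfies \eqref{eq:star}. By Lemma~\ref{lem:split} it suffices to treat $c'$. Regard $\alpha,\beta$ as diagonal $n\times n$ matrices, and choose a polynomial $f$ with $f(\alpha)=\beta$. With $\Omega=c'\circ M$ we have the Lax pairs
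\[
L=M+z\alpha,\quad B=\Omega+z\beta;\qquad\widetilde L=\alpha+\zeta M,\quad\widetilde B=\Omega+\bigl(\beta-f(\widetilde L)\bigr)/\zeta.
\]
The first shows that $\psi(z)$ is a polynomial. The second gives a matrix $\eta_1$, regular at $\zeta=0$, with $\zeta\,\delta_1M=[\eta_1,\widetilde L]$. Thus $\psi(1/\zeta)=\tr(\eta_1(\zeta)\delta_2M)$. Now $\eta_1(0)$ commutes with $\alpha$, so it is block diagonal with respect to the modules. The corresponding blocks of $\delta_2M$ vanish, because those of $M$ are conserved. So $\psi$ tends to zero at infinity, and $\psi=0$.
\end{proof}

\section{Obstructions to integrability}
\subsection{four blocks}
In this subsection $a,b\in\C^3$, and we assume that
\begin{equation}\label{eq:H}
\Theta\ne0\ \text{ and every solution of \eqref{eq:xy} has a closure of dimension at most two.}
\end{equation}
We will show that $a=b$. If we rescale variables by powers of $\varepsilon$ and let $\varepsilon\to0$, the bound in \eqref{eq:H} passes to the limit system by Lemma~\ref{lem:semi}.

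The first step varies the lattice while the matrices $K_i$ stay fixed. Small monodromy is then forced to be a fixed point of a modular group. A similar principle governs rational solutions of the sixth Painlev\'e equation \cite{Maz}.

\begin{lemma}[triangles]\label{lem:tri}
Under \eqref{eq:H}, the ratio $\Delta(a)/\Theta$ is a real number in $[0,\frac12]$.
\end{lemma}
\begin{proof}
We may assume $\Delta(a)\ne0$. Replace $y$ by $\varepsilon y$, let $\varepsilon\to0$ and take $x=\xi\circ\varphi$. We obtain a system \eqref{eq:lin} with
\[
K=\begin{bmatrix}
0&(b_2-a_3)\xi_3&(a_2-b_3)\xi_2\\
(a_3-b_1)\xi_3&0&(b_3-a_1)\xi_1\\
(b_1-a_2)\xi_2&(a_1-b_2)\xi_1&0
\end{bmatrix},
\]
where $K_i$ consists of the two entries containing $\xi_i$. By Lemma~\ref{lem:mono}(i), all orbits of $G$ have dimension at most one, for every lattice. From \eqref{eq:Theta2} and \eqref{eq:xi} we get $\xi^\tp K=\xi^\tp$ and $\det K=-\Theta/\Delta(a)$. Since $\tr K=0$, the eigenvalues of $K$ are $1,\rho,-1-\rho$, where
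\[
\rho(\rho+1)=\Theta/\Delta(a)\ne0,\qquad\operatorname{Re}\rho\ge-\tfrac12.
\]
It suffices to show that $2\rho$ is an integer and $\rho\ne\pm\frac12$, for then $\rho\ge1$.

The quantity $\ell(y)=x\cdot y$ is independent of $t$ and is a $G$-invariant linear form on $\mathcal E$. All monodromy matrices have determinant one, so $G$ acts on $\mathcal E_0=\ker\ell$ through $\SL(2,\C)$. The trace of $N$ on $\mathcal E_0$ is $2\cos2\pi\rho$.

\emph{Step 1: if $\rho\notin\mathbb Z$, then $N=-I$ on $\mathcal E_0$ for every lattice.} For a primitive $\omega\in\Gamma$, let $T(\omega)$ be the trace on $\mathcal E_0$ of the monodromy along a closed straight line of class $\omega$ that avoids the puncture. Put $T_i=T(\omega_i)$. The trace identities of $\SL(2,\C)$ give
\begin{equation}\label{eq:fricke}
T(\omega)T(\omega')=T(\omega+\omega')+T(\omega-\omega'),\qquad T_1^2+T_2^2+T_3^2-T_1T_2T_3-2=2\cos2\pi\rho,
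\end{equation}
where $\omega,\omega'$ is any basis. Since $2\cos2\pi\rho\ne2$, the action on $\mathcal E_0$ is irreducible. Its image is not $\SL(2,\C)$, which has a two-dimensional orbit. By the classification of algebraic subgroups of $\SL(2,\C)$, the image either normalizes a torus or is binary tetrahedral, octahedral or icosahedral. In the first case two of the $T_i$ vanish, and \eqref{eq:fricke} determines the third up to sign. So $(T_1,T_2,T_3)$ takes finitely many values as $(\omega_1,\omega_2)$ varies, and by continuity it is constant.

The bases $(\omega_1,\omega_2\pm2\omega_1)$ and $(\omega_1+2\omega_2,\omega_2)$ define the same functions $\varphi_i$, hence the same system. Constancy therefore gives
\[
T(\omega_2-\omega_1)=T_3,\qquad T(\omega_2+2\omega_1)=T_2,\qquad T(\omega_1+2\omega_2)=T_1.
\]
By \eqref{eq:fricke}, $T_1T_2=2T_3$, $T_1T_3=2T_2$ and $T_2T_3=2T_1$. If some $T_i\ne0$, then all $T_i^2=4$ and $T_1T_2T_3=8$, which gives $2\cos2\pi\rho=2$. Hence all $T_i=0$. The two generators and their product then square to $-I$, so the commutator is $-I$. In particular $\rho\in\frac12+\mathbb Z$, and $N$ is diagonalizable on $\mathcal E$.

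\emph{Step 2: $\rho\ne\frac12$.} Otherwise, by Step~1, every element of $\mathcal E_0$ is $t^{1/2}$ times a function meromorphic at $0$. Its leading exponent is one of the simple eigenvalues $\frac12,-\frac32$ of $K$. As $\dim\mathcal E_0=2$, there is a solution $t^{-3/2}(r+r't+r''t^2+\cdots)$ with $r\ne0$ and $Kr=-\frac32r$. Comparing coefficients gives
\[
(K-\tfrac12I)r''=\tfrac12\sum\nolimits_ie_iK_ir.
\]
Let $l\ne0$ be a row vector with $lK=\frac12l$. Then $\sum_ie_i\,lK_ir=0$ for every lattice, and also $\sum_ilK_ir=lKr=0$. The triples $(e_1,e_2,e_3)$ span the plane of sum zero, so $lK_ir=0$ for each $i$. The matrix $K_2+K_3$ consists of the first row and first column of $K$. Hence
\[
0=l(K_2+K_3)r=l_1(Kr)_1+(lK)_1r_1=-l_1r_1,
\]
and likewise $l_2r_2=l_3r_3=0$. So $l$ or $r$ has a single nonzero coordinate. Its eigenvalue is then a diagonal entry of $K$, namely $0$, a contradiction.

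\emph{Step 3: $\rho\ne-\frac12$.} Otherwise $K$ is diagonalizable, by Step~1 and Lemma~\ref{lem:mono}(ii). So $K+\frac12I$ has rank one. Its rows are multiples of $\xi^\tp$ and its diagonal entries are $\frac12$, so $K_{ij}=\xi_j/(2\xi_i)$ for $i\ne j$. This says that $b_1=(a_2+a_3)/2$, cyclically.

We pass to the triangle $a'=(a_1,b_2,b_3)$, $b'=(b_1,a_2,a_3)$, and use $K,G,N,\ell$ for its system from now on. We have $\Delta(a')=-\Delta(a)/8$ and $\Theta=-\Delta(a)/4$, so $K$ has eigenvalues $1,1,-2$. Moreover,
\[
K_{23}K_{32}=\frac{(a_3-a_1)(a_1-a_2)}{(a_1-b_2)(b_3-a_1)}=4.
\]
Thus $K-I$ has a nonzero $2\times2$ minor, and $K$ has a Jordan block. By Lemma~\ref{lem:mono}(ii), $N-I$ has rank one. Its image is spanned by a holomorphic solution $y^+$ vanishing at $0$, and its kernel is spanned by $y^+$ and an even solution $y^-$ with a double pole. We have $\ell(y^+)=0$ because $\ell$ is $N$-invariant, and $\ell(y^-)=0$ because $x\cdot y^-$ is odd and constant. So $N$ acts on the plane $\ell=1$ as a nonzero translation along $y^+$. By Lemma~\ref{lem:mono}(iii), the line of $y^+$ is not $G$-invariant. The conjugates of $N$ therefore translate in two independent directions, and the plane $\ell=1$ is an orbit of $G$. This is a contradiction.
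\end{proof}

\begin{proposition}[four blocks]\label{prop:four}
Under \eqref{eq:H}, we have $a=b$.
\end{proposition}
\begin{proof}
Let $Q=\sum_{\mathrm{cyc}}\delta_1^2(s_3-s_2)$, and note that $\Delta(s)=\sum_{\mathrm{cyc}}s_1^2(s_3-s_2)$. Since $a_ib_i=(s_i^2-\delta_i^2)/4$, we have $\Theta=(\Delta(s)-Q)/4$. The four triangles have the triples $(s+\epsilon\circ\delta)/2$ with $\epsilon_i=\pm1$ and $\epsilon_1\epsilon_2\epsilon_3=1$, and their values of $\Delta$ add up to $(\Delta(s)+Q)/2$. Applying Lemma~\ref{lem:tri} to each triangle gives
\[
\frac{\Delta(s)+Q}{\Delta(s)-Q}\in[0,1].
\]
Hence $\Delta(s)\ne0$, and $\kappa^2\coloneqq Q/\Delta(s)$ lies in $[-1,0]$.

Suppose that $\delta\ne0$. In \eqref{eq:uv}, replace $v$ by $\varepsilon v$, let $\varepsilon\to0$ and take $u=\xi\circ\varphi$ with $\xi=\xi(s)$. We obtain the system $\dot v=(\delta\circ u)\times v$ of the form \eqref{eq:lin}, with $G\subseteq\SO(3,\C)$. Its residue $K$ is a nonzero skew-symmetric matrix. By \eqref{eq:xi}, $-\sum_i\delta_i^2\xi_i^2=\kappa^2$, so its eigenvalues are $0,\pm\kappa$. As $\kappa$ is purely imaginary or zero, Lemma~\ref{lem:mono}(ii) applies, and the powers of $N$ are Zariski dense in the one-parameter group generated by $K$. This group is the identity component of $G$, since a larger connected group contains a Borel subgroup and has two-dimensional orbits. Its fixed line is therefore $G$-invariant. That line is spanned by the even holomorphic solution $Y(t)r$ with $Kr=0$, which is constant by Lemma~\ref{lem:mono}(iii). The $\varphi_i$ are linearly independent, so $K_ir=0$ for all $i$. This forces two of the $\delta_i$ to vanish.

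We may thus assume $\delta=(0,0,\delta_3)$ and take $\kappa=\mathrm i\delta_3\xi_3$, which is nonzero and purely imaginary. Replace $v$ by $(\varepsilon v_1,\varepsilon v_2,\varepsilon^2v_3)$ in \eqref{eq:uv}. In the limit $u$ is again an Euler top, and
\[
\dot v_1=-\delta_3u_3v_2,\qquad\dot v_2=\delta_3u_3v_1,\qquad\dot v_3=(s_1-s_2)v_1v_2.
\]
Take $v_1=w$ and $v_2=-\mathrm iw$, where $\dot w=\kappa\varphi_3w$ and $w\ne0$. Since $w$ has infinitely many branches at $0$, it is transcendental over $F=\C(\varphi_1,\varphi_2,\varphi_3)$. By the bound in \eqref{eq:H}, $v_3$ is algebraic over $F(w)$. Taking its trace, we find an antiderivative of $w^2$ in $F(w)$. Expand it as a Laurent series in $w$. The coefficient $R\in F$ of $w^2$ satisfies
\[
\dot R+2\kappa\varphi_3R=1.
\]
A pole of $R$ of order $j$ would have to lie on $\Gamma$ and satisfy $j=\pm2\kappa$, which is impossible. So the elliptic function $R$ is constant, and the displayed equation fails. Hence $\delta=0$.
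\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:so4}]
With four independent rational integrals, closures have dimension at most two on a nonempty Zariski open set. By Lemma~\ref{lem:semi} this holds everywhere. If $\Theta\ne0$, Proposition~\ref{prop:four} applies.
\end{proof}

\subsection{five blocks}
It remains to see how a Nahm quadruple can sit among the other blocks.

\begin{proposition}[five blocks]\label{prop:five}
If every complex solution of \eqref{eq:geo} is isotropic, then \eqref{eq:star} holds.
\end{proposition}
\begin{proof}
Orbits in $\so(4,\C)$ have dimension at most four. By \eqref{eq:half} and Proposition~\ref{prop:four}, every quadruple is Manakov or Nahm. Let $\{1,2,3,4\}$ be a Nahm quadruple with triple $a$, let $5$ be another block, and put $z_p=c_{p5}$. We must show that $z_1=z_2=z_3=z_4$.

\emph{Case 1: the four quadruples in $\{1,\dots,5\}$ that contain $5$ are all Manakov.} After subtracting a constant from all $c_{pq}$ we may assume $\sum_pz_p=0$. Write $z_4=\zeta_1+\zeta_2+\zeta_3$ and $z_i=2\zeta_i-z_4$ for $i\le3$. Put $\gamma_1=a_3-a_2$, cyclically, so that $\sum_i\gamma_i=\sum_i\gamma_ia_i=0$. For $\{1,2,3,5\}$ we get
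\[
\Theta=\sum_{\mathrm{cyc}}\gamma_1(z_2z_3+a_1z_1)=2\sum_{\mathrm{cyc}}\gamma_1(\zeta_1^2+\zeta_2\zeta_3+a_1\zeta_1).
\]
The other three quadruples give the same expression with the signs of two $\zeta_i$ changed. Hence $\sum_i\gamma_i\zeta_i^2=0$ and $\zeta_2\zeta_3+a_1\zeta_1=0$, cyclically. If $\zeta_1\zeta_2\zeta_3\ne0$, then $a_i\zeta_i^2=-\zeta_1\zeta_2\zeta_3$, and we get $0=\sum_i\gamma_i/a_i=\Delta(a)/(a_1a_2a_3)$, which is false. So one $\zeta_i$ vanishes. The cyclic equations make a second one vanish, and $\sum_i\gamma_i\zeta_i^2=0$ gives $\zeta=0$, as required.

\emph{Case 2: one of these quadruples is Nahm.} We show that this cannot happen. By symmetry we may assume $z_i=a_i$ for $i\le3$. Let $M(t)\in\so(4,\C)$ be the solution $x=y=u=\xi\circ\varphi$, where $\xi=\xi(2a)$. Then $M^2=-(u\cdot u)I$, and we choose the lattice so that the constant $u\cdot u=-\sum_i\xi_i^2e_i$ is nonzero. The centralizer of $M(t_0)$ in $\so(5,\C)$ is $\mathfrak{gl}(2,\C)$, so its orbit has dimension six. By \eqref{eq:half}, closures of solutions in this orbit have dimension at most three.

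Write $(M_{15},\dots,M_{45})=\varepsilon h$. As initial point take the conjugate of $M(t_0)$ by $\exp(\varepsilon\eta)$, where $\eta\in\so(5,\C)$ is supported on the last row and column. Since $M(t_0)$ is invertible on $\C^4$, the limit of $h(t_0)$ as $\varepsilon\to0$ is arbitrary. The limit equation is $\dot h=(M\diag(z)-\Omega)h$, that is,
\[
\dot h_1=(a_2-a_3)(u_3h_2+u_2h_3)+(z_4-a_1)u_1h_4\ \text{ (cyclically)},\qquad\dot h_4=0.
\]
It has the form \eqref{eq:lin} with $D_\omega=\diag(\chi_1(\omega),\chi_2(\omega),\chi_3(\omega),1)$. By Lemmas~\ref{lem:semi} and~\ref{lem:mono}(i), all orbits of $G$ have dimension at most two.

Because $M^2$ is scalar, $h^\tp Mh'$ is constant for any two solutions. It is a $G$-invariant symplectic form on $\mathcal E$. The solution $(u,0)$ is fixed by $G$ and spans a line $\mathcal L$ with $\mathcal L^\perp=\{h_4=0\}$. The symplectic maps that act trivially on $\mathcal L$ and on $\mathcal L^\perp/\mathcal L$ form a three-dimensional Heisenberg group $H$, which is transitive on $\{h_4=1\}$. We reach a contradiction by showing that $H\subseteq G$.

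In the coordinates $h_i/\xi_i$, the upper $3\times3$ block of $K$ has zero diagonal and all other entries $-\frac12$. So $K$ is diagonalizable with eigenvalues $-1,0,\frac12,\frac12$, and Lemma~\ref{lem:mono}(ii) applies. Thus $N$ is an involution. Its $(-1)$-eigenspace $\mathcal P$ consists of solutions that are $t^{1/2}$ times a holomorphic function, and $\mathcal L^\perp=\mathcal L\oplus\mathcal P$. The commutator $N$ acts as $-I$ on $\mathcal L^\perp/\mathcal L$, so $G$ acts irreducibly on this plane.

The wedge product of a basis of $\mathcal P$ is holomorphic and vanishes at $0$. By Lemma~\ref{lem:mono}(iii), applied to the exterior square of the system, some $g\in G$ has $g\mathcal P\ne\mathcal P$. Then $gNg^{-1}N$ lies in $H$ and acts nontrivially on $\mathcal L^\perp$, so it is not central in $H$. The image of $G\cap H$ in the quotient of $H$ by its center, which is isomorphic to $\mathcal L^\perp/\mathcal L$, is therefore a nonzero $G$-invariant subspace. By irreducibility it is the whole plane, and taking commutators gives $H\subseteq G$.
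\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Combine Lemma~\ref{lem:crit} with Propositions~\ref{prop:suff} and~\ref{prop:five}. The last assertion follows from Lemma~\ref{lem:analytic}.
\end{proof}

\section{A comparison of matrix models}\label{sec:models}
An $\O(n)$-equivariant embedding into $k$-tuples of symmetric $n\times n$ matrices sends the standard flag to a tuple fixed by $\prod_p\O(m_p)$. It therefore has the form
\begin{equation}\label{eq:model}
(\Pi_1,\dots,\Pi_{d+1})\mapsto\Bigl(\sum\nolimits_pz_{p1}\Pi_p,\ \dots,\ \sum\nolimits_pz_{pk}\Pi_p\Bigr)
\end{equation}
for distinct points $z_1,\dots,z_{d+1}\in\R^k$. The Frobenius norm induces the weights $\lambda_{pq}=\lVert z_p-z_q\rVert^2$. We consider three families.
\begin{itemize}
\item The \emph{product model} $(\sqrt{w_p}\,\Pi_p)_{p\le d+1}$, with $w_p\ge0$ and at most one $w_p=0$, has $\lambda_{pq}=w_p+w_q$. Up to scale and translation, the embeddings of \cite{LLY} are $w=(1,\dots,1,0)$ and $w=(1,\dots,1)$.
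\item The \emph{nested model} $(\sqrt{w_p}\,(\Pi_1+\dots+\Pi_p))_{p\le d}$, with $w_p>0$, has $\lambda_{pq}=w_p+\dots+w_{q-1}$ for $p<q$.
\item The \emph{isospectral model} is the case $k=1$, with $\lambda_{pq}=(z_p-z_q)^2$.
\end{itemize}

\begin{corollary}[three models]
With the induced metrics, we have the following.
\begin{enumerate}[\upshape(i)]
\item The product model is always integrable. It has closed-form geodesics if and only if the $w_p$ take at most two values.
\item The nested and isospectral models are integrable if and only if $d\le2$. They have closed-form geodesics if and only if $d=1$, or $d=2$ and, respectively, $w_1=w_2$ or the three $z_p$ are equally spaced.
\end{enumerate}
\end{corollary}
\begin{proof}
We evaluate \eqref{eq:Theta} with $\lambda$ in place of $c$. In (i), its second column is constant, so every quadruple is Manakov. Three distinct values of $w$ give three distinct weights on a triangle, while two values give a tree metric.

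In (ii), there is no quadruple when $d\le2$, and the claim about closed forms is the condition on triples in Theorem~\ref{thm:closed}. Let $d\ge3$. In both models four blocks correspond to four points on a line, say with consecutive gaps $\alpha,\beta,\gamma>0$. They are not a Nahm quadruple, since $\lambda_{14}>\lambda_{23}$. The determinant equals
\[
2\alpha\beta\gamma\quad\text{(nested)},\qquad6\alpha\beta\gamma(\alpha+\beta)(\beta+\gamma)(\alpha+\beta+\gamma)\quad\text{(isospectral)},
\]
so the flow is not integrable. It has no closed-form geodesics either, because four points on a line always contain three that are not equally spaced.
\end{proof}

So for $d\ge3$ the economy of the isospectral model costs the solvability of its geodesics. The next result says how far one can economize without this loss.

\begin{corollary}[the smallest closed-form model]
There is an embedding \eqref{eq:model} with closed-form geodesics if and only if $k\ge\lceil d/2\rceil$. The bound is attained by
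\[
(\Pi_1-\Pi_2,\ \Pi_3-\Pi_4,\ \dots),
\]
which uses $\Pi_1,\dots,\Pi_d$ and ends with $\Pi_d$ alone if $d$ is odd. Its geodesics are
\[
V(t)=V(0)\exp(tM)\exp(-\tfrac t2M')\exp(-\tfrac t4M''),\qquad M=\lambda\circ\Omega(0),
\]
where $M'$ keeps the blocks $(p,q)$ of $M$ with $p,q\le d$, and $M''$ keeps the blocks of $M'$ within the pairs $\{1,2\},\{3,4\},\dots$.
\end{corollary}
\begin{proof}
In the displayed model, $z_{d+1}=0$ and the other $z_p$ are signed coordinate vectors. The weight is $1$ between $d+1$ and any other block, $2$ between different pairs, and $4$ within a pair. This is a tree metric, and Proposition~\ref{prop:geo} gives the formula.

For the lower bound, let $S$ be a set of at least two points whose squared distances form a tree metric, and let $\dim S$ be the dimension of its affine span. We claim that $|S|\le2\dim S+1$, and that $|S|\le2\dim S$ if $S$ lies on a sphere. This is clear for two points. Otherwise split $S=A\cup B$ with all cross distances equal. Then $A$ and $B$ each lie on a sphere, and their affine spans are orthogonal. If both have at least two points, induction gives $|S|\le2\dim A+2\dim B\le2\dim S$. If $A$ is a single point, then $|S|\le2\dim B+1$. This exceeds $2\dim S$ only if $A$ lies in the affine span of $B$. In that case $A$ is the circumcenter of $B$, and $S$ does not lie on a sphere. The claim follows, and it gives $d+1\le2k+1$.
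\end{proof}

\end{document}
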